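# Oracle Complexity of Box-Constrained and Non-Euclidean Bilinear Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many matrix-vector products are needed to solve a bilinear game on a domain, such as the cube, that has no small strongly convex regularizer. Existing accelerated methods for such games also multiply by the absolute value of the payoff matrix, and their complexity scales with its norm. We show that this is unnecessary. A simple deterministic method solves box-simplex and box-spectraplex games to accuracy $\epsilon$ with $\tilde O(L/\epsilon)$ products by the payoff operator and its adjoint, where $L$ is the operator norm. For box-spectraplex games this is optimal among deterministic methods up to logarithms, and it answers, in terms of oracle complexity, a question of Jambulapati and Tian. The same rate holds without logarithms for every pair of norms with bounded UMD constants.

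## 1 Introduction

We consider the bilinear saddle-point problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \phi(x,y),\qquad \phi(x,y)=\langle y,Ax\rangle+\langle c,x\rangle-\langle b,y\rangle, \tag{1}$$

where $\mathcal X,\mathcal Y$ are compact convex sets and $A$ is a linear operator of norm at most $L$. When $\mathcal X=[-1,1]^n$ and $\mathcal Y$ is the simplex, Eq. (1) is a *box-simplex game*. These games include $\ell_\infty$ regression and optimal transport [12]. Replacing the simplex by the set of density matrices gives a *box-spectraplex game*, a family closely related to semidefinite programs used in robust statistics [13].

Such problems are usually solved by repeatedly multiplying by $A$ and $A^*$. If both domains carry strongly convex regularizers of small range, then $\tilde O(L/\epsilon)$ products suffice [18]. However, every regularizer on the cube that is $1$-strongly convex in $\ell_\infty$ has range $\Omega(n)$ [25]. With products alone, the best bounds we know of for box-simplex games are $\tilde O(L\sqrt n/\epsilon)$ and $\tilde O(L^2/\epsilon^2)$ [18, 15].

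Sherman [24] obtained $\tilde O(L/\epsilon)$ iterations using an *area-convex* regularizer, which couples the two players through the entrywise absolute value $|A|$. Jambulapati and Tian [13] sharpened this method and extended it to box-spectraplex games, where $Ax=\sum_jx_jA_j$. Their algorithm uses the matrix absolute values $|A_j|$, and its complexity scales with $\|\sum_j|A_j|\|_{\rm op}$. Both features can be costly. An operator may be fast to apply when its absolute value is not, and $\|\sum_j|A_j|\|_{\rm op}$ may be polynomially larger than $L$. They asked whether access to the $|A_j|$ can be avoided.

In this paper we obtain accelerated rates with no absolute values and no joint regularizer. Our results are as follows.

- For box-simplex games with a $d\times n$ matrix, we give a method with error $O(L\log d\sqrt{\log(nT)}/T)$ after $T$ iterations. An iteration uses one product with $A$, one with $A^*$, and $O(n+d)$ further operations.
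- For box-spectraplex games, we give an explicit method with error $\tilde O(L/T)$, where $L=\max_{x\in[-1,1]^n}\|\sum_jx_jA_j\|_{\rm op}$. The same holds when the cube is replaced by the spectral-norm ball.
- For arbitrary norms with UMD (unconditional martingale differences) constants $\beta_X,\beta_Y$, error $(\beta_X\beta_Y+4)L/T$ is attainable with $2T$ products. This covers all $\ell_p$ and Schatten norms.
- In high dimension, the rate $L/T$ in the last two results cannot be improved by a deterministic algorithm.

### Related Work

The closest works are [24, 13], discussed above; see also [4] for a general analysis of coupled regularizers. Given $|A|$, the box-simplex bound of [13] is $O(L\log d/\epsilon)$, which is smaller than ours by the square root of a logarithm. The number of products needed for games on simplices and Euclidean balls is studied in [16, 14]. Those domains have small strongly convex regularizers.

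Our algorithms use several existing ideas. The outer loop is the extrapolation of Chambolle and Pock [3], a form of optimistic online learning [22]. The update on the cube is a variant of AdaGrad [6] with step sizes driven by the movement of the iterates, following Ene, Nguyen and Vladu [7]. Its matrix version resembles one-sided Shampoo [9]. The penalty on the simplex comes from the pathwise proof of Doob's $L\log L$ inequality [1], and its matrix version uses Cuculescu's projections [5].

Burkholder functions and random signs were brought into online learning by Foster, Rakhlin and Sridharan [8]. They attach the signs to the losses, whereas we attach them to the learner's own increments. Our lower bound embeds the Euclidean chain construction of Nemirovski [17, 20].

## 2 Notation and Framework

Let $X,Y$ be finite-dimensional normed spaces, each also equipped with an inner product $\langle\cdot,\cdot\rangle$. The domains $\mathcal X,\mathcal Y$ are nonempty compact convex subsets of their unit balls. We assume

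$$\langle y,Ax\rangle\le L\|x\|_X\|y\|_Y\qquad\text{for all }x\in X,\ y\in Y.$$

An algorithm knows the domains, $b$, $c$ and $L>0$. Each *oracle call* returns $Ax$ or $A^*y$ for a vector of its choice. We work in exact arithmetic, and measure error by

$$\operatorname{gap}(x,y)=\max_{v\in\mathcal Y}\phi(x,v)-\min_{u\in\mathcal X}\phi(u,y).$$

Four domains receive special attention. Their matrices are real and symmetric, with the trace inner product, and $d\ge2$.

| Domain | Definition | Norm |
|---|---|---|
| cube | $[-1,1]^n$ | $\ell_\infty$ |
| spectral ball | $n\times n$ matrices with $-I\preceq x\preceq I$ | operator |
| simplex | probability vectors in $\mathbb R^d$ | $\ell_1$ |
| spectraplex | $d\times d$ matrices with $y\succeq0$, $\operatorname{tr}y=1$ | nuclear |

For a sequence $(x_t)$ we write $\Delta x_t=x_t-x_{t-1}$. The symbols $\xi_0,\xi_1,\dots$ denote independent uniform signs, and $\mathbb E$ is the expectation over them. All our algorithms are deterministic.

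**Definition 1.** A *learner* on $\mathcal X$ picks $x_0\in\mathcal X$. For $t=1,\dots,T$, it receives a vector $h_t$ and then picks $x_t\in\mathcal X$. Its *regret* and *movement* are

$$\operatorname{Reg}_{\mathcal X}=\max_{u\in\mathcal X}\sum_{t=1}^T\langle h_t,x_t-u\rangle,\qquad S_{\mathcal X}=\Big(\mathbb E\Big\|\sum_{t=1}^T\xi_t\Delta x_t\Big\|_X^2\Big)^{1/2}.$$

The learner sees $h_t$ before it acts, so following the leader already gives nonpositive regret. The difficulty is to keep the regret and the movement small together.

## 3 Explicit Algorithms for Boxes

All our upper bounds use the same outer loop. We run one learner on each domain, set $y_{-1}=y_0$, and in iteration $t$ give them, in this order, the vectors

$$h_t=c+A^*(2y_{t-1}-y_{t-2}),\qquad g_t=b-Ax_t. \tag{2}$$

The output $(\bar x,\bar y)$ is the average of $(x_t,y_t)$ over $t=1,\dots,T$.

**Lemma 1.** *Let $C=\big|\sum_{t=1}^{T-1}\langle\Delta y_t,A\Delta x_{t+1}\rangle\big|$. For any two learners,*

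$$T\operatorname{gap}(\bar x,\bar y)\le\operatorname{Reg}_{\mathcal X}+\operatorname{Reg}_{\mathcal Y}+4L+C,\qquad C\le\min\{4LT,\ LS_{\mathcal X}S_{\mathcal Y}\}.$$

The usual analysis bounds the summands of $C$ one at a time, and so must control $\sum_t\|\Delta x_t\|_X^2$. We instead use the fact that every summand contains the same operator. On the cube the two estimates can be far apart. If a different coordinate moves by $1$ in each step, then $\sum_t\|\Delta x_t\|_\infty^2=T$, while $S_{\mathcal X}=1$.

Throughout, we write $\ell=\ln(1+2nT)$.

### 3.1 Box-Simplex Games

On the cube, start from $x_0=0$ and $D_{1,j}=L/n$, and update each coordinate by

$$x_{t,j}=\operatorname{clip}_{[-1,1]}\Big(x_{t-1,j}-\frac{h_{t,j}}{D_{t,j}}\Big),\qquad D_{t+1,j}=D_{t,j}\Big(1+\frac{(\Delta x_{t,j})^2}{8}\Big). \tag{3}$$

On the simplex, let $y_0=m_0$ be the uniform vector, put $G_t=\sum_{s\le t}g_s$, and update

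$$y_{t,i}\ \propto\ \frac{\exp(-G_{t,i}/(2\lambda))}{\sqrt{m_{t-1,i}}},\qquad m_{t,i}=\max\{m_{t-1,i},y_{t,i}\}. \tag{4}$$

**Theorem 1.** *Let every row of $A\in\mathbb R^{d\times n}$ have $\ell_1$ norm at most $L$. With $\lambda=L\sqrt{10\ell}$, the algorithm in Eqs. (2)–(4) satisfies, for all $b$ and $c$,*

$$\operatorname{gap}(\bar x,\bar y)\le\frac LT\Big(5+(3\ln d+2)\sqrt{10\ell}\Big).$$

The two learners are uncoupled: apart from scalar parameters, each uses only its own gradients. There is no conflict with the lower bound of [25], since the metric $D_t$ is fitted to the trajectory and need not be $1$-strongly convex in $\ell_\infty$.

The proof appears in the appendix, and rests on two observations. First, $D_{t,j}$ grows exponentially in the squared movement of coordinate $j$. Hence we may assume that every coordinate has total squared movement $O(\ell)$.

Second, we must prevent $y_t$ from visiting many disjoint groups of rows, each at the moment when the corresponding coordinates of $x_t$ move. The denominator in Eq. (4) does this. Any growth of $\sum_i\max_ty_{t,i}$ appears with a negative sign in the regret, and this pays for $C$.

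### 3.2 Matrix Domains

On the spectral ball, start from $x_0=0$ and $D_1=(L/n)I$, and update

$$x_t=\arg\min_{x\in\mathcal X}\ \langle h_t,x\rangle+\tfrac12\operatorname{tr}\big(D_t(x-x_{t-1})^2\big),\qquad D_{t+1}=D_t+\tfrac18D_t^{1/2}(\Delta x_t)^2D_t^{1/2}. \tag{5}$$

Restricted to diagonal matrices, this is Eq. (3).

On the spectraplex there is no running maximum, so we track its level sets. Let $K=\lfloor\log_2d\rfloor$, $y_0=I/d$, $P_1=0$, and $N_0^k=\mathbb R^d$ for $k=1,\dots,K$. In iteration $t$, play

$$y_t\ \propto\ \exp\big(-(G_t/\lambda+P_t)/3\big). \tag{6}$$

Then, for each $k$, restrict the quadratic form $y_t$ to the subspace $N^k_{t-1}$. Let $W_t^k\subseteq N^k_{t-1}$ be spanned by the eigenvectors of this restriction with eigenvalue above $2^{-k}$. Writing $\Pi(W)$ for the orthogonal projection onto $W$, set

$$N_t^k=N_{t-1}^k\cap(W_t^k)^\perp,\qquad P_{t+1}=P_t+\sum_{k=1}^K\Pi(W_t^k). \tag{7}$$

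**Theorem 2.** *Let $\mathcal Y$ be the spectraplex. Let $\mathcal X$ be the cube, with $V_0=10\ell$, or the spectral ball, with $V_0=2(4+\ell)^2$. Put $\sigma=\sqrt{2V_0\ln(6n)}$ and $\lambda=4L\sigma\sqrt{K+1}$. Then Eq. (2), run with the learners above, satisfies*

$$\operatorname{gap}(\bar x,\bar y)\le\frac LT\Big(5+16\,\sigma\,(K+1)^{3/2}\Big)=\tilde O\Big(\frac LT\Big).$$

We now compare this with the box-spectraplex bound of [13]. One can always take $L\le\|\sum_j|A_j|\|_{\rm op}$, and the difference can be large. For $A_j=e_0e_j^\top+e_je_0^\top$, the two quantities are $\sqrt n$ and $n$. Thus removing the absolute values can also reduce the iteration bound by a polynomial factor.

For box-spectraplex games, an iteration uses two oracle calls, $O(n)$ scalar operations, and $O(\log d)$ eigendecompositions and products of $d\times d$ matrices. This is comparable to the deterministic algorithm of [13]. Their randomized variant runs in nearly linear time, which we do not achieve.

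The proof follows that of Theorem 1. The subspaces $N_T^k$ yield a single orthogonal decomposition of $\mathbb R^d$ on which all the iterates $y_t$ are controlled at once. On each piece, we compare the nuclear norm with the Frobenius norm, for which random signs are easy to handle.

## 4 General Norms

The UMD constant $\beta_X$ is the smallest $\beta$ such that

$$\mathbb E\Big\|\sum_t\theta_td_t\Big\|_X^2\le\beta^2\,\mathbb E\Big\|\sum_td_t\Big\|_X^2$$

for all finite $X$-valued martingale difference sequences $(d_t)$ and all fixed signs $\theta_t$. In this display the expectation is over the martingale. For $\ell_p$ and Schatten-$p$ norms, $\beta_X=O(p^*)$ with $p^*=\max\{p,p/(p-1)\}$, and $\beta_X$ is at most logarithmic in the dimension [2, 23, 11].

**Theorem 3.** *For any norms and domains as in Section 2, some deterministic algorithm makes $2T$ oracle calls and returns a pair with*

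$$\operatorname{gap}(\bar x,\bar y)\le(\beta_X\beta_Y+4)\,L/T.$$

For example, fix $1<p<\infty$. The regression problem $\min_{\|x\|_p\le1}\|Ax-b\|_p$ can be solved to accuracy $\epsilon$ with $O_p(\|A\|_{p\to p}/\epsilon)$ products, in any dimension. For $p\neq2$, one of the two balls involved has no strongly convex regularizer of dimension-free range, so mirror-prox does not give this bound.

The proof builds a learner with $\operatorname{Reg}_{\mathcal X}\le\lambda(\beta_X^2-S_{\mathcal X}^2)$ from a Burkholder function. Its steps are defined by fixed points, so the theorem concerns oracle complexity only.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Suppose that either*

- *$\mathcal X$ is the cube or the spectral ball with $n\ge4T+4$, and $\mathcal Y$ is the spectraplex with $d\ge2T+3$; or*
- *$\mathcal X,\mathcal Y$ are the unit balls of arbitrary norms, in dimensions exceeding a function of $T$.*

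*Then every deterministic algorithm making $T\ge1$ oracle calls has gap at least $c_0L/T$ on some instance.*

In high dimension, the deterministic oracle complexity is therefore $\tilde\Theta(L/\epsilon)$ for box-spectraplex games. It is $\Theta(L/\epsilon)$ for unit balls of norms with bounded UMD constants.

## 5 Summary and Open Questions

We showed that bilinear games on the cube, on the spectral ball and on UMD balls can be solved at the accelerated rate from products with $A$ and $A^*$ alone. It is enough for each player to keep a randomly signed sum of its own increments small.

Several questions remain. Theorem 4 does not cover box-simplex games, which might be solvable with polynomially fewer than $L/\epsilon$ products. We also do not know whether Eq. (7) can be replaced by an update that runs in nearly linear time. Finally, it would be useful to have simple explicit learners for $\ell_p$ with $1<p<\infty$.

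## A Proofs

### A.1 Proof of Lemma 1

Since $\phi$ is affine in each argument, for all $u\in\mathcal X$ and $v\in\mathcal Y$,

$$T\big(\phi(\bar x,v)-\phi(u,\bar y)\big)=\sum_{t=1}^T\langle c+A^*y_t,x_t-u\rangle+\sum_{t=1}^T\langle g_t,y_t-v\rangle.$$

The second sum is at most $\operatorname{Reg}_{\mathcal Y}$. In the first, $c+A^*y_t=h_t+A^*(\Delta y_t-\Delta y_{t-1})$ with $\Delta y_0=0$. The terms containing $h_t$ contribute at most $\operatorname{Reg}_{\mathcal X}$. By summation by parts, the remaining terms equal

$$\langle\Delta y_T,A(x_T-u)\rangle-\sum_{t=1}^{T-1}\langle\Delta y_t,A\Delta x_{t+1}\rangle\le4L+C.$$

Every increment has norm at most $2$, so $C\le4LT$. Finally,

$$\sum_{t=1}^{T-1}\langle\Delta y_t,A\Delta x_{t+1}\rangle=\mathbb E\Big\langle\sum_{t=1}^{T-1}\xi_t\Delta y_t,\ A\sum_{t=1}^{T-1}\xi_t\Delta x_{t+1}\Big\rangle.$$

By Jensen's inequality, deleting a term from a randomly signed sum cannot increase its expected squared norm. The Cauchy–Schwarz inequality therefore gives $C\le LS_{\mathcal X}S_{\mathcal Y}$. ∎

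### A.2 Proof of Theorem 1

We begin with two lemmas, stated for matrices so that they also apply to Theorem 2. Vectors are identified with diagonal matrices. Let

$$V=\Big\|\sum_{t=1}^T(\Delta x_t)^2\Big\|_{\rm op},$$

which on the cube equals $\max_j\sum_t(\Delta x_{t,j})^2$.

**Lemma 2.** *Let $V_0$ be as in Theorem 2. For any vectors $h_1,\dots,h_T$, the learners in Eqs. (3) and (5) satisfy $\operatorname{Reg}_{\mathcal X}\le L/2$. Moreover, either $V\le V_0$ or $\operatorname{Reg}_{\mathcal X}\le L/2-4LT$.*

*Proof.* Write $\eta=L/n$, $B_t=D_{t+1}-D_t$, $\Lambda=\|D_{T+1}\|_{\rm op}$ and $\|z\|_D^2=\operatorname{tr}(Dz^2)$. Since $\|\Delta x_t\|_{\rm op}\le2$, we have $0\preceq B_t\preceq D_t/2$. The optimality of $x_t$ gives, for every $u\in\mathcal X$,

$$\langle h_t,x_t-u\rangle\le\tfrac12\|x_{t-1}-u\|_{D_t}^2-\tfrac12\|x_t-u\|_{D_t}^2-\tfrac12\|\Delta x_t\|_{D_t}^2.$$

We sum over $t$, using

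$$\tfrac12\|x_0-u\|^2_{D_1}\le\frac L2,\qquad\tfrac12\|x_t-u\|_{B_t}^2\le2\operatorname{tr}B_t,\qquad\tfrac12\|\Delta x_t\|_{D_t}^2=4\operatorname{tr}B_t.$$

The result is

$$\operatorname{Reg}_{\mathcal X}\le\frac L2-2\operatorname{tr}(D_{T+1}-D_1)\le\frac L2-2(\Lambda-\eta).$$

This proves the first claim. If $\Lambda/\eta\ge1+2nT$, the right side is at most $L/2-4LT$. It remains to show that $\ln(\Lambda/\eta)\le\ell$ implies $V\le V_0$.

On the cube, we use $\ln(1+s)\ge0.8s$ for $s\in[0,1/2]$. It gives $\ln(D_{T+1,j}/\eta)\ge\frac1{10}\sum_t(\Delta x_{t,j})^2$ for every $j$, so $V\le10\ell$.

On the spectral ball, fix a unit vector $w$. For $s>0$ put $J_t(s)=(D_t+sI)^{-1}$. The matrix $Z=J_t^{1/2}B_tJ_t^{1/2}$ satisfies $0\preceq Z\preceq I/2$, so $I-(I+Z)^{-1}\succeq\frac23Z$. Conjugating by $J_t^{1/2}$ gives $J_tB_tJ_t\preceq\frac32(J_t-J_{t+1})$. Therefore

$$\sum_t\|B_t^{1/2}J_t(s)w\|_2^2\le\frac32\Big(\frac1{\eta+s}-\frac1{\Lambda+s}\Big)\le\frac32\min\Big\{\frac1\eta,\frac1s,\frac{\Lambda}{s^2}\Big\}.$$

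We have $(\Delta x_t)^2=8D_t^{-1/2}B_tD_t^{-1/2}$ and $D_t^{-1/2}=\frac1\pi\int_0^\infty J_t(s)s^{-1/2}\,ds$. Minkowski's integral inequality now yields

$$\Big(w^\top\sum_t(\Delta x_t)^2w\Big)^{1/2}\le\frac{\sqrt{12}}\pi\int_0^\infty\min\Big\{\frac1{\sqrt{\eta s}},\frac1s,\frac{\sqrt\Lambda}{s^{3/2}}\Big\}ds=\frac{\sqrt{12}}\pi\Big(4+\ln\frac\Lambda\eta\Big).$$

Since $12/\pi^2<2$, we get $V\le2(4+\ell)^2$. ∎

For the other player, let $\operatorname{KL}(y\|y')=\operatorname{tr}\big(y(\ln y-\ln y')\big)$, and define

$$\kappa_t=\operatorname{KL}(y_t\|y_{t-1}),\qquad\Theta_t=\sqrt{y_t}-\sqrt{y_{t-1}},\qquad H=\sum_{t=1}^T\|\Theta_t\|_F^2.$$

We will use the standard inequality

$$\|\Theta_t\|_F^2\le\kappa_t. \tag{8}$$

For vectors, this is the comparison between Hellinger distance and relative entropy. The matrix case reduces to it as in [19]. If $y_t$ and $y_{t-1}$ have eigenpairs $(a_i,u_i)$ and $(a'_j,u'_j)$, then both sides of Eq. (8) equal their counterparts for the distributions $a_i\langle u_i,u_j'\rangle^2$ and $a'_j\langle u_i,u_j'\rangle^2$ on pairs $(i,j)$.

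**Lemma 3.** *Let $a,\lambda>0$, $y_0=I/d$ and $P_0=0$. Suppose $y_t\propto\exp(-(G_t/\lambda+P_t)/a)$ for symmetric matrices $P_1,\dots,P_T$. Then*

$$\frac{\operatorname{Reg}_{\mathcal Y}}\lambda\le a\ln d+\|P_T\|_{\rm op}-a\sum_{t=1}^T\kappa_t-\sum_{t=1}^T\langle P_t-P_{t-1},y_t\rangle.$$

*Proof.* Let $\Phi_t(y)=\langle G_t,y\rangle+a\lambda\operatorname{KL}(y\|y_0)+\lambda\langle P_t,y\rangle$. The definition of $y_t$ gives $\Phi_t(y)=\Phi_t(y_t)+a\lambda\operatorname{KL}(y\|y_t)$ for all $y\in\mathcal Y$. Hence

$$\Phi_t(y_t)-\Phi_{t-1}(y_{t-1})=\langle g_t,y_t\rangle+a\lambda\kappa_t+\lambda\langle P_t-P_{t-1},y_t\rangle.$$

Sum over $t$. The claim follows because $\Phi_0(y_0)=0$ and, for every $v\in\mathcal Y$,

$$\Phi_T(y_T)\le\Phi_T(v)\le\langle G_T,v\rangle+\lambda(a\ln d+\|P_T\|_{\rm op}).\qquad∎$$

We now prove the theorem. Eq. (4) is the case $a=2$ of Lemma 3, with $P_{t,i}=\ln(d\,m_{t-1,i})\in[0,\ln d]$ for $t\ge1$. In particular $P_1=0$.

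Fix $1\le t<T$, and let $\delta=P_{t+1}-P_t$, so that $e^{-\delta_i}=m_{t-1,i}/m_{t,i}$. The variational formula for relative entropy and the inequality $-\ln s\ge1-s$ give

$$\kappa_{t+1}+\langle\delta,y_{t+1}\rangle\ge-\ln\sum_iy_{t,i}e^{-\delta_i}\ge\sum_iy_{t,i}(1-e^{-\delta_i})=\|m_t\|_1-\|m_{t-1}\|_1.$$

The equality holds because $y_{t,i}=m_{t,i}$ whenever $\delta_i>0$. Put $M=\|m_T\|_1$. The right sides add up to $\|m_{T-1}\|_1-1\ge M-2$.

We spend one copy of $\sum_t\kappa_t$ in Lemma 3 on this estimate, and apply Eq. (8) to the other. This gives

$$\operatorname{Reg}_{\mathcal Y}\le\lambda(3\ln d+2-M-H). \tag{9}$$

Next, let $s_i=(\sum_t(\Delta y_{t,i})^2)^{1/2}$. Since $|\Delta y_{t,i}|\le2\sqrt{m_{T,i}}\,|\Theta_{t,i}|$, the Cauchy–Schwarz inequality over $i$ gives $\sum_is_i\le2\sqrt{MH}\le M+H$. Applying it over $t$, we obtain

$$C\le\sum_{i,j}|A_{ij}|\sum_{t<T}|\Delta y_{t,i}||\Delta x_{t+1,j}|\le\sum_{i,j}|A_{ij}|\,s_i\sqrt V\le L\sqrt V\,(M+H).$$

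If $V\le10\ell$, then $C\le\lambda(M+H)$ and $\operatorname{Reg}_{\mathcal X}\le L/2$. Otherwise, Lemma 2 and $C\le4LT$ give $\operatorname{Reg}_{\mathcal X}+C\le L/2$. In both cases, Eq. (9) implies

$$\operatorname{Reg}_{\mathcal X}+\operatorname{Reg}_{\mathcal Y}+C\le L/2+\lambda(3\ln d+2).$$

Lemma 1 completes the proof. ∎

### A.3 Proof of Theorem 2

The main step is the following bound for the spectraplex.

**Lemma 4.** *For any $g_1,\dots,g_T$, the learner in Eqs. (6) and (7) satisfies*

$$\operatorname{Reg}_{\mathcal Y}\le4\lambda(K+1)-\frac{\lambda S_{\mathcal Y}}{4\sqrt{K+1}}.$$

*Proof.* Define

$$\mu_t=\sum_{k=1}^K2^{-k}\dim W_t^k,\qquad r_k=\sum_{t=1}^T\dim W_t^k,\qquad M=\sum_{t=1}^T\mu_t=\sum_{k=1}^K2^{-k}r_k.$$

For fixed $k$, the spaces $W_1^k,\dots,W_T^k$ are mutually orthogonal. Hence $0\preceq P_T\preceq KI$, and $N_T^k$ has codimension $r_k$. Also $2^{-k}\dim W_t^k\le\operatorname{tr}y_t=1$, so $\mu_t\le K$.

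*Regret.* Fix $1\le t<T$. Let $n_k$ be the number of eigenvalues $\theta$ of $\Theta_{t+1}$ with $|\theta|>2^{-k/2}/2$. The vectors of $W_t^k$ orthogonal to the corresponding eigenvectors form a subspace of dimension at least $\dim W_t^k-n_k$. Every unit vector $w$ in this subspace satisfies

$$\|\sqrt{y_{t+1}}\,w\|_2\ge\|\sqrt{y_t}\,w\|_2-\|\Theta_{t+1}w\|_2\ge2^{-k/2}/2.$$

It follows that $\langle\Pi(W_t^k),y_{t+1}\rangle\ge\frac142^{-k}(\dim W_t^k-n_k)$. Summing over the eigenvalues of $\Theta_{t+1}$, we also have

$$\sum_k2^{-k}n_k=\sum_\theta\ \sum_{k:\,2^{-k}<4\theta^2}2^{-k}\le8\|\Theta_{t+1}\|_F^2.$$

Thus $\langle P_{t+1}-P_t,y_{t+1}\rangle\ge\mu_t/4-2\|\Theta_{t+1}\|_F^2$. We apply Lemma 3 with $a=3$, together with Eq. (8) and $\mu_T\le K$, to get

$$\frac{\operatorname{Reg}_{\mathcal Y}}\lambda\le3\ln d+\frac{5K}4-H-\frac M4\le4(K+1)-\Big(H+\frac M4+\frac18\Big). \tag{10}$$

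The last step uses $d<2^{K+1}$.

*Movement.* Let $E_0=\mathbb R^d$, let $E_k=N_T^1\cap\dots\cap N_T^k$ for $1\le k\le K$, and let $E_{K+1}=\{0\}$. For $k=1,\dots,K+1$, put $\Pi_k=\Pi(E_{k-1})-\Pi(E_k)$. These are orthogonal projections that sum to $I$. We claim that

$$\|\sqrt{y_t}\,\Pi_k\|_{\rm op}^2\le2^{1-k}\quad(0\le t\le T),\qquad\sum_{k=1}^{K+1}2^{1-k}\operatorname{rank}\Pi_k\le4M+2. \tag{11}$$

The first bound is trivial for $k=1$, and it holds for $t=0$ because $1/d\le2^{-K}$. In the other cases, the range of $\Pi_k$ lies in $N_T^{k-1}\subseteq N_t^{k-1}$. On that subspace the form $y_t$ is at most $2^{1-k}$ by construction. The second bound follows from $\operatorname{rank}\Pi_k\le r_k$ for $k\le K$, and $2^{-K}\operatorname{rank}\Pi_{K+1}\le2^{-K}d\le2$.

Now write $\Delta y_t=\Theta_t\sqrt{y_t}+\sqrt{y_{t-1}}\,\Theta_t$, and let $\|\cdot\|_1$ be the nuclear norm. A matrix of rank $r$ has nuclear norm at most $\sqrt r$ times its Frobenius norm. Hence

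$$\mathbb E\Big\|\sum_t\xi_t\Theta_t\sqrt{y_t}\,\Pi_k\Big\|_1^2\le\operatorname{rank}\Pi_k\sum_t\|\Theta_t\sqrt{y_t}\,\Pi_k\|_F^2\le2^{1-k}H\operatorname{rank}\Pi_k.$$

We sum the square roots over $k$, using the triangle inequality, Cauchy–Schwarz and Eq. (11):

$$\Big(\mathbb E\Big\|\sum_t\xi_t\Theta_t\sqrt{y_t}\Big\|_1^2\Big)^{1/2}\le\sqrt{(K+1)(4M+2)H}.$$

After transposition, the same argument applies to the terms $\sqrt{y_{t-1}}\,\Theta_t$. Therefore

$$S_{\mathcal Y}\le8\sqrt{(K+1)\Big(\frac M4+\frac18\Big)H}\le4\sqrt{K+1}\Big(H+\frac M4+\frac18\Big).$$

Substituting this into Eq. (10) proves the lemma. ∎

We return to the theorem. The matrix Rademacher inequality [26, Theorem 4.1] states that for fixed symmetric $n\times n$ matrices $\Delta x_t$, with $V$ as above,

$$\Pr\Big(\Big\|\sum_t\xi_t\Delta x_t\Big\|_{\rm op}\ge s\Big)\le2n\,e^{-s^2/(2V)}.$$

Integrating the tail gives $S_{\mathcal X}^2\le2V(1+\ln(2n))\le2V\ln(6n)$. Diagonal matrices cover the cube.

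If $V\le V_0$, then $S_{\mathcal X}\le\sigma$. Lemma 1 gives $C\le L\sigma S_{\mathcal Y}=\lambda S_{\mathcal Y}/(4\sqrt{K+1})$, which the negative term in Lemma 4 cancels. Otherwise, $\operatorname{Reg}_{\mathcal X}+C\le L/2$ by Lemma 2. In both cases,

$$T\operatorname{gap}(\bar x,\bar y)\le L/2+4L+4\lambda(K+1)\le L\big(5+16\sigma(K+1)^{3/2}\big).\qquad∎$$

### A.4 Proof of Theorem 3

We use Burkholder's characterization of the UMD property ([11, Section 4.5]; see also [8, Theorem 1]). It provides a function $U:X\times X\to\mathbb R$ such that

1. $U(x,z)\ge\|z\|_X^2-\beta_X^2\|x\|_X^2$;
2. $w\mapsto U(x+w,z+\theta w)$ is concave for all $x,z$ and $\theta\in\{-1,1\}$;
3. $U(0,0)\le0$.

By averaging $U(x,z)$ with $U(-x,-z)$, we may assume that $U$ is even. Properties 2 and 3 then give $U(x,\pm x)\le0$. In the coordinates $(x+z,x-z)$, the function $U$ is finite and concave in each block, so it is jointly continuous [10, Theorem 10.7].

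**Lemma 5.** *For every $\lambda>0$, some learner on $\mathcal X$ satisfies $\operatorname{Reg}_{\mathcal X}\le\lambda(\beta_X^2-S_{\mathcal X}^2)$ for all $h_1,\dots,h_T$.*

*Proof.* Write $h_{1:t}=\sum_{s=1}^th_s$, with $h_{1:0}=0$. Given points $x_0,\dots,x_t$, define

$$Z_t=\xi_0x_0+\sum_{s=1}^t\xi_s\Delta x_s,\qquad\Psi_t(w)=\langle h_{1:t},w\rangle-\lambda\,\mathbb E\,U\big(w,\ Z_t+\xi_{t+1}(w-x_t)\big).$$

With $x_0,\dots,x_{t-1}$ fixed, $\Psi_t(w)$ is convex in $w$ and jointly continuous in $(w,x_t)$. The correspondence $x_t\mapsto\arg\min_{w\in\mathcal X}\Psi_t(w)$ thus has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point in $\mathcal X$. The learner plays such a point at each time $t\ge0$.

Let $\Phi_t=\Psi_t(x_t)=\langle h_{1:t},x_t\rangle-\lambda\,\mathbb E\,U(x_t,Z_t)$. Then $\Phi_0\ge0$, and

$$\Phi_t\le\Psi_t(x_{t+1})=\Phi_{t+1}-\langle h_{t+1},x_{t+1}\rangle.$$

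Hence $\sum_t\langle h_t,x_t\rangle\le\Phi_T\le\Psi_T(u)$ for every $u\in\mathcal X$. By property 1, $\|u\|_X\le1$ and Jensen's inequality,

$$\Psi_T(u)\le\langle h_{1:T},u\rangle+\lambda\beta_X^2-\lambda\,\mathbb E\|Z_T+\xi_{T+1}(u-x_T)\|_X^2\le\langle h_{1:T},u\rangle+\lambda(\beta_X^2-S_{\mathcal X}^2).\qquad∎$$

Run Eq. (2) with these learners, taking $\lambda_X=L\beta_Y/(2\beta_X)$ and $\lambda_Y=L\beta_X/(2\beta_Y)$. Then

$$\lambda_X\beta_X^2+\lambda_Y\beta_Y^2=L\beta_X\beta_Y,\qquad\lambda_XS_{\mathcal X}^2+\lambda_YS_{\mathcal Y}^2\ge LS_{\mathcal X}S_{\mathcal Y}\ge C.$$

Lemma 1 gives $T\operatorname{gap}(\bar x,\bar y)\le L(\beta_X\beta_Y+4)$. The learners make no oracle calls of their own, so the total is $2T$. ∎

### A.5 Proof of Theorem 4

Let $k=2T+2$. We first find linear maps $Q:X\to\mathbb R^k$ and $R:Y\to\mathbb R^k$ and an absolute constant $\gamma$ with two properties. Both $Q(\mathcal X)$ and $R(\mathcal Y)$ contain the Euclidean unit ball, and

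$$\|Qx\|_2\le\gamma\|x\|_X,\qquad\|Ry\|_2\le\gamma\|y\|_Y.$$

For a unit ball, it suffices by duality to take the adjoint of a map $J$ with $\|w\|_2\le\|Jw\|_*\le\gamma\|w\|_2$, where $\|\cdot\|_*$ is the dual norm. Kashin's theorem provides such a map into $\ell_1^{2k}$. Dvoretzky's theorem provides one into every normed space of sufficiently large dimension (see [21] for both). This covers the cube and general unit balls. For the spectral ball, apply the map for the cube to the diagonal of $x$.

For the spectraplex, index coordinates from $0$ and set $Ry=2(y_{01},\dots,y_{0k})$. Then $\|R^*z\|_{\rm op}=\|z\|_2$, so $\|Ry\|_2\le\|y\|_1$. A unit vector $z$ is the image of $ww^\top$ with $w=(1,z,0,\dots,0)/\sqrt2$, so by convexity $R(\mathcal Y)$ contains the unit ball.

Let $N=T+1$. Given orthonormal systems $u_1,\dots,u_N$ and $v_1,\dots,v_N$ in $\mathbb R^k$, put $v_{N+1}=0$ and

$$B=\frac12\sum_{j=1}^N(v_j-v_{j+1})u_j^\top,\qquad b_0=\frac{v_1}{2\sqrt N},\qquad A=R^*BQ,\qquad b=R^*b_0,\qquad c=0.$$

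Since $\|B\|_{\rm op}\le1$, this instance has $L=\gamma^2$. Other values of $L$ follow by scaling.

We choose the vectors while the algorithm runs, with $v_1$ fixed in advance. Allow call $t$ to ask for both $Ax_t$ and $A^*y_t$, and let $w_t=Qx_t$ and $z_t=Ry_t$. At that call, choose unit vectors

$$u_t\perp w_1,\dots,w_t,u_1,\dots,u_{t-1},\qquad v_{t+1}\perp z_1,\dots,z_t,v_1,\dots,v_t.$$

When the algorithm outputs $(\hat x,\hat y)$, choose $u_N$ orthogonal to $Q\hat x$, to all the $w_t$, and to $u_1,\dots,u_T$. Each choice imposes at most $2T+1<k$ constraints.

By construction, $\langle u_j,w_t\rangle=0$ for $j\ge t$, and $\langle v_j,z_t\rangle=0$ for $j>t$. Hence $Bw_t$ and $B^\top z_t$ depend only on vectors chosen by call $t$, and every answer agrees with the final instance.

Finally, choose $x^*\in\mathcal X$ with $Qx^*=N^{-1/2}\sum_ju_j$, and $y^*\in\mathcal Y$ with $Ry^*=-N^{-1/2}\sum_jv_j$. Then $BQx^*=b_0$, so $\phi(x^*,\hat y)=0$. On the other hand,

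$$\phi(\hat x,y^*)=\langle Ry^*,BQ\hat x-b_0\rangle=-\frac{\langle u_N,Q\hat x\rangle}{2\sqrt N}+\frac1{2N}=\frac1{2N}.$$

Therefore $\operatorname{gap}(\hat x,\hat y)\ge1/(2T+2)\ge L/(4\gamma^2T)$. ∎
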